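# Constant-factor Approximation in Overlapping Clustering, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** A 2-ultrametric (Jardine and Sibson 1971) describes a stratified classification in which two clusters of the same level may share one object. We give a deterministic polynomial algorithm that fits a 2-ultrametric to any dissimilarity and changes at most a constant times the minimum number of values. In particular, the 2-Zahn problem (diamond-free editing) and diamond-free edge deletion have constant-factor approximations. The result cannot be extended in three natural directions. Unless P = NP, no ratio $2^{\log^{1-\varepsilon}n}$ is attainable on $n$ objects if clusters may share two objects, if 2-ultrametrics are replaced by quasi-ultrametrics, or if the number of changes is replaced by an $L_p$ norm ($1\le p<\infty$). Any fixed overlap again allows a constant ratio when the data are given on large enough subsets instead of pairs.

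**Résumé :** Nous donnons un algorithme polynomial qui ajuste une 2-ultramétrique à une dissimilarité quelconque en modifiant un nombre de valeurs optimal à un facteur constant près. Sauf si P = NP, aucun facteur $2^{\log^{1-\varepsilon}n}$ n'est possible pour les $k$-ultramétriques ($k\ge3$), pour les quasi-ultramétriques, ni pour les 2-ultramétriques en norme $L_p$ ($1\le p<\infty$). L'algorithme s'étend aux dissimilarités multivoies.

**Keywords:** Approximation algorithms; Complexity; $k$-ultrametrics; Zahn problem; Diamond-free graphs; Quasi-hierarchies.

## 1. Introduction

We study how well a polynomial algorithm can fit a system of overlapping clusters to a dissimilarity. In the model of Jardine and Sibson (1971), the $k$-ultrametrics, two clusters of the same level share fewer than $k$ objects. The case $k=1$ gives indexed hierarchies. When the data are a graph and a single level is sought, the fitting problem is called *$k$-Zahn*, after Zahn (1964). Earlier results fall into three groups.

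*Search for an exact optimum.* Křivánek and Morávek (1986) proved NP-hardness for hierarchies. Barthélemy and Brucker (2001) asked whether overlap changes the complexity of fitting. They obtained NP-hardness for pseudo-hierarchies, quasi-hierarchies, $k$-ultrametrics and $k$-Zahn. Exact optimization therefore does not distinguish these models.

*Search for a nearly optimal hierarchy.* Bansal, Blum, and Chawla (2004) gave a constant ratio for 1-Zahn, under the name of correlation clustering. Constant ratios for ultrametrics were found by Cohen-Addad, Das, Kipouridis, Parotsidis, and Thorup (2021) for the $L_1$ norm, and by Cohen-Addad, Fan, Lee, and de Mesmay (2022) for the number of changed values. Charikar and Gao (2024) and An, Kao, Lee, and Lee (2025) improved the constants.

*Search for a graph with small overlaps.* The 2-Zahn problem is also known as diamond-free editing (Fellows, Guo, Komusiewicz, Niedermeier, and Uhlmann 2011). It has been studied mainly through kernels (Sandeep and Sivadasan 2015; Cao, Rai, Sandeep, and Ye 2022; Tian, Pan, and Xiao 2026). The closest result on approximation is due to Bliznets, Cygan, Komosa, and Pilipczuk (2018). They showed that for $k\ge3$ the deletion-only variant of $k$-Zahn is equivalent to Min Horn Deletion, and hence has no constant ratio unless P = NP. Their theorem does not cover $k=2$, for which we know of no earlier constant-factor algorithm, even on graphs.

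How much overlap is compatible with a constant ratio? If the criterion is the number of changed values, the answer is exactly one object, however many levels there are. If it is the $L_1$ norm, the answer is none. Table 1 gives the classification.

**Table 1.** Fitting a $k$-ultrametric. "Hard" means that no ratio $2^{\log^{1-\varepsilon}n}$ is attainable unless P = NP.

| | Graph data ($k$-Zahn) | Number of changed values | $L_1$ norm |
|---|---|---|---|
| $k=1$ | constant (known) | constant (known) | constant (known) |
| $k=2$ | **constant** (Theorem 1) | **constant** (Theorem 1) | hard (Theorem 3) |
| $k\ge3$ | hard (Theorem 3) | hard (Corollary 1) | hard (Corollary 1) |

Section 2 presents the models. Section 3 contains the main result, the algorithm for 2-ultrametrics. Its ratio and the degree of its running time are large, and we do not propose it for practical use. Section 4 proves the lower bounds, including one for quasi-ultrametrics. Section 5 treats one-sided fits, bounded scales and multiway data.

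## 2. Clustering Models

Throughout, $X$ is a set of $n$ points and $E=\binom X2$ is its set of pairs. We write $uv$ for $\{u,v\}$.

### 2.1 Graph Models

A graph on $X$ is identified with its edge set. A *clique* is a set of pairwise adjacent points, not necessarily maximal. A graph satisfies $(C^k)$ if no set of $k+2$ points misses exactly one edge. For $k=2$ the forbidden configuration is the *diamond*.

**Lemma 1.** *A graph satisfies $(C^k)$ if and only if the union of any two cliques with at least $k$ common points is a clique.*

*Proof:* Let the cliques $Y,Y'$ both contain a $k$-set $A$, and take $y\in Y\setminus Y'$ and $y'\in Y'\setminus Y$. The only pair of $A\cup\{y,y'\}$ that could be missing is $yy'$, so $(C^k)$ makes it an edge. Conversely, the forbidden configuration is a union of two cliques with $k$ common points. □

We refer to Lemma 1 as *gluing*. It shows that each edge of a diamond-free graph lies in a unique maximal clique.

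Every $P\subseteq E$ is contained in a smallest diamond-free graph $\operatorname{cl}(P)$. It is computed by adding the missing edge of a diamond for as long as a diamond exists.

### 2.2 Distance Models

Our dissimilarities are proper and integer-valued, like those fitted by Barthélemy and Brucker (2001). A *dissimilarity* is thus a map $d$ from $E$ to the positive integers. Its *threshold graphs* are
$$G_t(d)=\{e\in E: d(e)\le t\}.$$
It is *graphical* if its values lie in $\{1,2\}$.

A dissimilarity $\delta$ is a *$k$-ultrametric* if its largest value on any $k+2$ points is attained at least twice. Equivalently, all its threshold graphs satisfy $(C^k)$. The clusters of level $t$ are the maximal cliques of $G_t(\delta)$.

The *2-ball* $B_{xy}$ consists of $x$, $y$ and all $w$ with $\max\{\delta(wx),\delta(wy)\}\le\delta(xy)$. The dissimilarity $\delta$ is a *quasi-ultrametric* (Diatta and Fichet 1994) if it satisfies:

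- the *inclusion condition*: $B_{uv}\subseteq B_{xy}$ for every pair $uv\subseteq B_{xy}$;
- the *diameter condition*: $\delta(uv)\le\delta(xy)$ for every pair $uv\subseteq B_{xy}$.

Quasi-ultrametrics correspond to indexed quasi-hierarchies, and they include the 2-ultrametrics.

### 2.3 Problems

Let $\Delta_0(d,\delta)$ be the number of *disagreements*, that is, of pairs $e$ with $d(e)\ne\delta(e)$. For an integer $p\ge1$, put $\Delta_p(d,\delta)=\sum_e|d(e)-\delta(e)|^p$. Note that $\Delta_0\le\Delta_p$.

NAME: $[k\text{-}U]_p$ (resp. $[QU]_p$).
INSTANCE: A dissimilarity $d$ on $X$.
GOAL: Find a $k$-ultrametric (resp. a quasi-ultrametric) $\delta$ minimizing $\Delta_p(d,\delta)$.

NAME: $k$-Zahn.
INSTANCE: A graph $G$ on $X$.
GOAL: Find a graph $H$ satisfying $(C^k)$ and minimizing $|G\triangle H|$.

For graphical $d$ and any $p$, the problem $[k\text{-}U]_p$ is the same as $k$-Zahn on $G_1(d)$. Indeed, a solution $\delta$ gives the graph $G_1(\delta)$ at no greater cost. Conversely, a solution $H$ gives the dissimilarity equal to 1 on $H$ and 2 elsewhere, at the same cost.

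An algorithm has *ratio* $\alpha$ if its solution always costs at most $\alpha$ times the optimum.

## 3. A Constant-factor Approximation by a 2-ultrametric

**Theorem 1.** *The problem $[2\text{-}U]_0$ has a deterministic polynomial algorithm with ratio $18270$, whose output takes only values of $d$. In particular, 2-Zahn can be approximated within this ratio.*

In this section $d$ is fixed, $\Lambda$ is its set of values, and $G_t=G_t(d)$.

### 3.1 Preliminary Remark

It is not enough to find a few pairs that meet all the diamonds. Take two cliques of size $m$ that share a single pair $uv$. Every diamond contains $uv$, but deleting $uv$ creates new diamonds, and the optimum is linear in $m$.

We shall look instead for a large set $K$ of pairs such that, for each $t$, the closure of $K\cap G_t$ contains no pair of $K\setminus G_t$. The difficulty is that a closure can involve long chains of deductions. To control them, the relaxation attaches to each pair and each level a probability distribution, which stands for the uniform distribution on its cluster. We keep a pair only if, at every level, this distribution is concentrated on common neighbors of its ends. Every edge deduced from the kept pairs then turns out to have a deduction from ten pairs.

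Discarding elements with atypical neighborhoods goes back to Bansal, Blum, and Chawla (2004), and is central in Cohen-Addad et al. (2021, 2022). Cluster indicators normalized by size are familiar from relaxations of $k$-means (Peng and Wei 2007).

### 3.2 A Maximal Inequality

The following lemma is the reason why the ratio does not depend on the number of levels. Its proof applies the classical covering argument for maximal functions to the clusters through a fixed point.

Let $\delta$ be a 2-ultrametric, $D\subseteq E$ and $\sigma>0$. Call a pair $uv$ *$\sigma$-exposed* if it lies in a maximal clique $Q$ of some $G_t(\delta)$ such that
$$|\{w\in Q\setminus\{u,v\}: uw\in D\text{ or }vw\in D\}|>\sigma|Q|.$$

**Lemma 2.** *At most $4|D|/\sigma$ pairs are $\sigma$-exposed.*

*Proof:* Fix $u$ and put $D(u)=\{w:uw\in D\}$. Consider the sets $Q\setminus\{u\}$, where $Q$ ranges over the maximal cliques through $u$ of all threshold graphs of $\delta$. Any two of these sets are disjoint or nested. Indeed, if $Q$ and $Q'$ have levels $t\le t'$ and share a second point, gluing in $G_{t'}(\delta)$ gives $Q\subseteq Q'$.

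Call $Q\setminus\{u\}$ *heavy at $u$* if $|Q\cap D(u)|>\sigma|Q|/2$. The inclusion-maximal heavy sets are disjoint. Hence the heavy sets together cover at most $2|D(u)|/\sigma$ points.

If $uv$ is $\sigma$-exposed, then $v$ lies in a set heavy at $u$, or $u$ lies in a set heavy at $v$. The number of such pairs is at most $\sum_u 2|D(u)|/\sigma=4|D|/\sigma$. □

### 3.3 The Relaxation

There are two kinds of variables:

- a number $c(e)$ for each $e\in E$;
- a number $\mu_{t,e}(w)$ for each $t\in\Lambda$, $e\in G_t$ and $w\in X$.

Both are extended to sets by summation. For $F\subseteq E$, put
$$B_t^F(uv)=\{u,v\}\cup\{w: uw\in G_t\setminus F\text{ and }vw\in G_t\setminus F\},$$
$$\beta_F(e)=\max_{t\in\Lambda,\ t\ge d(e)}\ \mu_{t,e}\bigl(X\setminus B_t^F(e)\bigr).$$

For an integer $q$ with $0\le q\le|E|$, let $\mathcal P_q$ be the set of points $(c,\mu)$ satisfying the following conditions, where $x_+=\max\{x,0\}$.

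**(P1)** We have $0\le c(e)\le1$ and $c(E)\le q$. Each $\mu_{t,e}$ is a probability distribution on $X$ with $\mu_{t,e}(w)\le\frac12$ for all $w$.

**(P2)** If $P\subseteq G_t$, $|P|\le30$ and $g\in\operatorname{cl}(P)\setminus G_t$, then $c(P)+c(g)\ge1$.

**(P3)** If $P\subseteq G_t$, $|P|\le30$, $e,f\in G_t$ and $e\cup f$ is a clique of $\operatorname{cl}(P)$, then
$$|\mu_{t,e}(Y)-\mu_{t,f}(Y)|\le c(P)\quad\text{for all }Y\subseteq X.$$

**(P4)** For every $F\subseteq E$,
$$\sum_{e\in E}\Bigl(\beta_F(e)-\frac1{40}\Bigr)_+\le15\,(|F|+q).$$

For fixed $F$, the left side of (P4) is a maximum of affine functions of $\mu$. There is one function for each choice of a set of pairs and of a level for each chosen pair. Thus $\mathcal P_q$ is a polytope, defined by inequalities that each have polynomial encoding length.

**Lemma 3.** *If some 2-ultrametric $\delta^*$ satisfies $\Delta_0(d,\delta^*)\le q$, then $\mathcal P_q\neq\emptyset$.*

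*Proof:* Let $F^*$ be the set of disagreements and $c$ its indicator. Put $H_t^*=G_t(\delta^*)$. For $e\in G_t$, define $Q_t(e)$ as the maximal clique of $H_t^*$ containing $e$ if $e\in H_t^*$, and as $e$ itself otherwise. Let $\mu_{t,e}$ be uniform on $Q_t(e)$. Then (P1) holds.

Conditions (P2) and (P3) are trivial if $c(P)\ge1$. Otherwise $c(P)=0$, so $P\subseteq H_t^*$ and $\operatorname{cl}(P)\subseteq H_t^*$. In (P2) we then have $\delta^*(g)\le t<d(g)$, so $c(g)=1$. In (P3), the set $e\cup f$ is a clique of $H_t^*$, so $Q_t(e)=Q_t(f)$.

For (P4), put $D=F\cup F^*$, and observe that $H_t^*\setminus D\subseteq G_t\setminus F$. Suppose that $\beta_F(uv)>\sigma>0$, with the maximum attained at level $t$. Then $Q=Q_t(uv)$ differs from $uv$, so it is a maximal clique of $H_t^*$. By the observation, every $w\in Q\setminus B_t^F(uv)$ has $uw\in D$ or $vw\in D$. Hence $uv$ is $\sigma$-exposed. Lemma 2 now gives
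$$\sum_e\Bigl(\beta_F(e)-\frac1{40}\Bigr)_+=\int_{1/40}^1|\{e:\beta_F(e)>\sigma\}|\,d\sigma\le4\ln(40)\,|D|\le15\,(|F|+q).\qquad\square$$

We do not need to test (P4) for every $F$. Call $(c,\mu)$ *$q$-acceptable* if it satisfies (P1)–(P3), and satisfies (P4) for the single set
$$F=\{e: c(e)\ge1/120\}.\tag{1}$$
Such a point is found by the round-or-cut method of Carr, Fleischer, Leung, and Phillips (2000).

**Lemma 4.** *In polynomial time one can find a $q$-acceptable point for some $q$ not exceeding the optimum of $[2\text{-}U]_0$.*

*Proof:* Acceptability can be tested in polynomial time. There are polynomially many sets $P$. In (P3) it suffices to test $Y=\{w:\mu_{t,e}(w)>\mu_{t,f}(w)\}$. Condition (P4) is evaluated directly for the set (1). Whenever a test fails, it supplies a violated defining inequality of $\mathcal P_q$.

Given a separation oracle, the ellipsoid method finds a point of a rational polyhedron or proves it empty. Its running time is polynomial in the dimension and in a bound on the encoding length of each defining inequality (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.1).

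Run this method on $\mathcal P_q$, and stop as soon as it queries or returns an acceptable point. Until then, every query receives a correct separating inequality. So the run either produces a $q$-acceptable point or proves that $\mathcal P_q=\emptyset$. Try $q=0,1,2,\dots$ in turn. By Lemma 3, success occurs at the latest when $q$ equals the optimum. □

### 3.4 Rounding

Fix a $q$-acceptable point and let $F$ be given by (1). The set of *kept* pairs is
$$K=\{e\in E\setminus F:\ \beta_F(e)\le1/8\}.$$
By (P1), $|F|\le120q$. A pair with $\beta_F(e)>1/8$ contributes more than $1/10$ to the sum in (P4). Therefore
$$|E\setminus K|\le|F|+150\,(|F|+q)\le18270\,q.\tag{2}$$

Fix $t\in\Lambda$ and put $K_t=K\cap G_t$. For $Y\subseteq X$, let $\rho(Y)$ be the least size of a set $P\subseteq G_t\setminus F$ such that $Y$ is a clique of $\operatorname{cl}(P)$. If there is no such set, put $\rho(Y)=\infty$. The pairs of $P$ are not required to be kept. The function $\rho$ is monotone, and gluing gives
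$$\rho(Y\cup Y')\le\rho(Y)+\rho(Y')\quad\text{whenever }|Y\cap Y'|\ge2.\tag{3}$$

**Lemma 5.** *If $e,f\in K_t$ and $\rho(e\cup f)\le30$, then $\rho(e\cup f)\le10$.*

*Proof:* Let $P$ attain $\rho(e\cup f)$. Since $P$ avoids $F$, we have $c(P)<30/120=1/4$. Write $B(\cdot)$ for $B_t^F(\cdot)$. Because $f$ is kept, (P3) gives
$$\mu_{t,e}(B(f))>\mu_{t,f}(B(f))-\tfrac14\ge\tfrac58 .$$
Because $e$ is kept, it follows that $\mu_{t,e}(B(e)\cap B(f))>\frac12$. By (P1), this intersection contains two distinct points $a$ and $b$.

Take $e$ together with the pairs joining its ends to the points of $\{a,b\}\setminus e$. These are at most five pairs, all in $G_t\setminus F$. The set $e\cup\{a,b\}$ is a clique of their closure, so $\rho(e\cup\{a,b\})\le5$. The same holds for $f$, and (3) finishes the proof. □

**Lemma 6.** $\operatorname{cl}(K_t)\subseteq G_t\cup F$.

*Proof:* For $e,f\in K_t$, write $e\sim f$ if $\rho(e\cup f)\le10$. This relation is reflexive and symmetric. If $e\sim f\sim g$, then $\rho(e\cup f\cup g)\le20$ by (3), so $e\sim g$ by Lemma 5. Hence $\sim$ is an equivalence relation.

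Let $V_i$ be the set of points covered by the pairs in the $i$-th class, and put
$$H=\bigcup_i\binom{V_i}{2}\supseteq K_t.$$
If $ab\subseteq V_i$, choose pairs $e\ni a$ and $e'\ni b$ in class $i$, and call $Y=e\cup e'$ a *witness* of $ab$ in that class. A witness contains $ab$, contains a pair of class $i$, and has $\rho(Y)\le10$.

(i) *Each edge of $H$ lies in only one $V_i$.* Witnesses of $ab$ in classes $i$ and $j$ share two points, so their union has $\rho\le20$. This union contains a pair from each class. Lemma 5 gives $i=j$. We may therefore speak of the class of an edge of $H$.

(ii) *The edges of a triangle of $H$ have the same class.* Take a witness for each of the three edges. There is a set $P\subseteq G_t\setminus F$ with $|P|\le30$ such that all three witnesses are cliques of $\operatorname{cl}(P)$. The triangle is then a clique of $\operatorname{cl}(P)$ as well, and it shares two points with each witness. By gluing, the union of the witnesses is a clique of $\operatorname{cl}(P)$, so it has $\rho\le30$. Lemma 5 shows that the three classes coincide.

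Suppose that $uva$ and $uvb$ are distinct triangles of $H$. By (i) and (ii), all four points lie in the set $V_i$ that contains $uv$, so $ab\in H$. Thus $H$ is diamond-free, and $\operatorname{cl}(K_t)\subseteq H$.

Finally, let $g\in H\setminus G_t$. Its witness shows that $g\in\operatorname{cl}(P)$ for some $P\subseteq G_t\setminus F$ with $|P|\le10$. By (P2), $c(g)\ge1-10/120$, so $g\in F$. □

*Proof of Theorem 1:* Compute a point as in Lemma 4, and then the set $K$. Define
$$\delta(g)=\min\{t\in\Lambda: g\in\operatorname{cl}(K_t)\},$$
with $\delta(g)=\max\Lambda$ if there is no such $t$. The graphs $\operatorname{cl}(K_t)$ increase with $t$. Each threshold graph of $\delta$ is therefore empty, complete, or one of these closures. Hence $\delta$ is a 2-ultrametric with values in $\Lambda$.

Let $g\in K$. Since $g\in K_{d(g)}$, we have $\delta(g)\le d(g)$. For $t<d(g)$ we have $g\notin G_t\cup F$, so $g\notin\operatorname{cl}(K_t)$ by Lemma 6. Thus $\delta$ agrees with $d$ on $K$, and (2) gives the ratio. The assertion on 2-Zahn follows from Section 2.3. □

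## 4. The Hardness of the Other Approximation Problems

### 4.1 Basic Reductions

All three lower bounds come from the following problem (see Alekhnovich, Buss, Moran, and Pitassi 2001).

NAME: MMSA (minimum monotone satisfying assignment).
INSTANCE: A circuit $\Phi$ with $s$ nodes, each an input or a binary AND or OR gate, and one output node.
GOAL: Find a satisfying assignment with the least number $\tau$ of ones.

We assume that $\Phi$ has at least one gate. The all-ones assignment satisfies $\Phi$, and $1\le\tau\le s$.

**Theorem 2** (Dinur and Safra 2004). *For every $\varepsilon>0$, it is NP-hard to approximate MMSA within $2^{\log^{1-\varepsilon}s}$.*

We first simulate $\Phi$ by propagation in an undirected graph $\Gamma$. The one-way connection used here is of the kind introduced by Chen (2009) for target set selection.

Start from the nodes of $\Phi$. Replace each wire from a node $a$ to a gate $g$ by four new vertices $w_1,\dots,w_4$ and the edges
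$$aw_1,\quad w_1w_2,\quad w_1w_3,\quad w_2w_4,\quad w_3w_4,\quad w_4g.$$
Let $W$ be the number of vertices so far. Then $\max\{s,10\}\le W\le9s$. Attach $W$ leaves to each input, and call the set of all these leaves $S_0$. Attach $W^2$ further leaves to the output.

The resulting graph $\Gamma$, with vertex set $V$, is bipartite. One side consists of the nodes and the vertices $w_2,w_3$.

Put $\theta(v)=2$ for the OR gates and the vertices $w_4$, and $\theta(v)=1$ otherwise. Call $S\subseteq V$ *saturated* if each $v\notin S$ has fewer than $\theta(v)$ neighbors in $S$.

**Lemma 7.** *(a) Some saturated set $S$ satisfies $|S\triangle S_0|\le2W\tau$.*

*(b) From any saturated set $S$ one can compute a satisfying assignment with at most $|S\triangle S_0|/W$ ones.*

*Proof:* (a) Evaluate $\Phi$ on an optimal assignment. Give the four vertices of each wire the value of the node where the wire starts, and give each leaf the value of its neighbor. Let $S$ be the set of vertices of value 0.

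Only the edges $w_4g$ can join different values. So a vertex $w_4$ of value 1 has at most one neighbor in $S$, and so does an OR gate of value 1. Every other vertex of value 1 has none. Hence $S$ is saturated. The set $S\triangle S_0$ consists of $W\tau$ leaves and at most $W$ other vertices.

(b) If the output is in $S$, then so are its $W^2$ leaves, and the all-ones assignment meets the bound. Otherwise, give the value 1 exactly to the inputs outside $S$.

If a node is in $S$, saturation puts all four vertices of each outgoing wire in $S$. By induction along the circuit, every node of value 0 is in $S$. The output therefore has value 1. An input of value 1 has no neighbor in $S$, so its $W$ leaves lie in $S_0\setminus S$. □

Now fix $k\ge2$. Let $Z$ be a set of $N=|V|+2k$ new points, and choose disjoint subsets $Z_1,Z_2\subseteq Z$ of size $k-1$. Let $R$ be the graph on $Z\cup V$ consisting of:

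- all pairs of $Z$;
- the edges of $\Gamma$;
- for each $v$ on side $i$ of $\Gamma$, edges from $v$ to $k-\theta(v)$ points of $Z_i$.

For $S\subseteq V$, put $H_S=R\cup\binom{Z\cup S}{2}$. There are fewer than $2N$ points, so
$$|H_S\triangle H_{S_0}|\le2N\,|S\triangle S_0|.\tag{4}$$

**Lemma 8.** *(a) If $S$ is saturated, then every clique of $H_S$ with more than $k$ points lies in $Z\cup S$. In particular, $H_S$ satisfies $(C^k)$.*

*(b) Let $H\supseteq R$ be a graph on $Z\cup V$ satisfying $(C^k)$. Let $S$ be the set of points of $V$ adjacent in $H$ to all of $Z$. Then $S$ is saturated, and $|S\triangle S_0|\le2|H\triangle H_{S_0}|/N$.*

*Proof:* (a) A point $v\in V\setminus S$ has at most $(k-\theta(v))+(\theta(v)-1)=k-1$ neighbors in $Z\cup S$. Two adjacent points of $V\setminus S$ have no common neighbor, because $\Gamma$ is bipartite and $Z_1\cap Z_2=\emptyset$. So a clique meeting $V\setminus S$ has at most $k$ points. A forbidden configuration is a union of two $(k+1)$-cliques, and hence cannot occur.

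(b) By gluing, $Z\cup S$ is a clique of $H$, and any $v\in V$ with $k$ neighbors in this clique belongs to $S$. Since $H\supseteq R$, the set $S$ is saturated. A point of $S\triangle S_0$ has $N$ neighbors in $Z$ in one of the graphs $H$, $H_{S_0}$, and at most $k-1$ in the other. It therefore accounts for at least $N-k+1\ge N/2$ differences. □

### 4.2 Larger Overlaps, $L_p$ Norms and Quasi-ultrametrics

**Theorem 3.** *Let $0<\varepsilon<1$. Unless P = NP, none of the following problems has a polynomial algorithm with ratio $2^{\log^{1-\varepsilon}n}$:*

*(i) $k$-Zahn, for any fixed $k\ge3$;*

*(ii) $[2\text{-}U]_p$, for any fixed $p\ge1$, even when $d$ takes three values, all at most $n^2+2$;*

*(iii) $[QU]_0$, even when $d$ takes the values $1,2,3$.*

*Proof:* Put $L=NW^2$, so that $L\le N^2$. In each case we construct an instance of size polynomial in $s$ with two properties.

**(A)** The optimum is at most $4NW\tau$.

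**(B)** From a solution of cost $\gamma<L/16$ one can compute a saturated set $S$ with $|S\triangle S_0|\le2\gamma/N$.

Any solution of cost $\gamma$ then yields a satisfying assignment with at most $16\gamma/(NW)$ ones. For $\gamma<L/16$ this follows from Lemma 7(b), and otherwise the all-ones assignment suffices. By (A), a ratio $\alpha$ gives the ratio $64\alpha$ for MMSA. Since $n$ is polynomial in $s$, Theorem 2 with $\varepsilon/2$ gives the result.

*(i) Larger overlaps.* We protect the edges of $R$ by padding, as in Bliznets et al. (2018). For each edge $ab$ of $R$, add $kL$ new points that form a clique with $a$ and $b$. The instance is $H_{S_0}$ with this padding.

Let $S$ be saturated. In the padded graph $H_S$, every $(k+1)$-clique lies in $Z\cup S$ or in one padding clique. Two distinct sets among these share at most two points, and $k\ge3$. Hence two $(k+1)$-cliques with $k$ common points lie in the same one, and $(C^k)$ holds. Property (A) follows from Lemma 7(a) and (4).

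Suppose that a solution omits an edge $ab$ of $R$. Split the new points of $ab$ into $L$ sets of size $k$. Each of these sets, together with $a$ and $b$, must miss a further edge, so the cost exceeds $L$. A solution of cost less than $L/16$ therefore contains $R$. Lemma 8(b), applied to its restriction to $Z\cup V$, gives (B).

*(ii) $L_p$ norms.* Take $k=2$ and $X=Z\cup V$. Let $\delta_S$ equal 1 on $R$, $L+1$ on $H_S\setminus R$, and $L+2$ elsewhere. The instance is $d=\delta_{S_0}$.

The empty set is saturated and $R=H_\emptyset$. So Lemma 8(a) shows that $\delta_S$ is a 2-ultrametric whenever $S$ is saturated. Its cost is $|H_S\triangle H_{S_0}|$, which gives (A).

Let $\delta$ be a solution of cost $\gamma<L/16$, and put $H=G_{L+1}(\delta)$. An edge of $R$ outside $H$ would cost more than $L$, so $H\supseteq R$. Every pair in $H\triangle H_{S_0}$ is a disagreement. Lemma 8(b) gives (B).

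*(iii) Quasi-ultrametrics.* Take $k=2$, write $Z_i=\{a_i\}$, and put $Z'=Z\setminus\{a_1,a_2\}$. Obtain $R'$ from $R$ by deleting $a_1a_2$ and all pairs of $Z'$. The graph $R'$ has no triangle.

For each $e\in R'$, add two new sets $U_e$ and $U'_e$ of $2L$ points each. The *blocks* for $S$ are $Z\cup S$ and all the sets $e\cup U_e$ and $e\cup U'_e$. Let $\delta_S$ equal 1 on $R'$, 2 on the other pairs contained in a block, and 3 elsewhere. The instance is $d=\delta_{S_0}$.

Let $S$ be saturated. For $\delta_S$, a pair of value 1 is its own 2-ball, and a pair of value 3 has 2-ball $X$. We claim that a pair $xy$ of value 2 in a block $C$ has 2-ball $C$.

- If $C$ is $e\cup U_e$ or $e\cup U'_e$, then $x$ or $y$ is a new point. The points within distance 2 of that point are exactly those of $C$.
- If $C=Z\cup S$, suppose that some $w\notin C$ is within distance 2 of both $x$ and $y$. If $w\in V$, then $wxy$ is a triangle of $H_S$, contrary to Lemma 8(a). If $w\in U_e\cup U'_e$, then $xy=e$, which has value 1.

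The claim gives the inclusion and diameter conditions. Moreover, $\Delta_0(d,\delta_S)\le2N|S\triangle S_0|$, so (A) holds.

Now let $\delta$ be a quasi-ultrametric of cost $\gamma<L/16\le N^2/16$. From here on, 2-balls refer to $\delta$.

First, $\delta=1$ on $R'$. Given $e=ab\in R'$, choose $L$ disjoint triples with $x,x'\in U_e$ and $x''\in U'_e$. For one of them, no pair of $\{a,b,x,x',x''\}$ other than $ab$ is a disagreement. Then $a,b\in B_{xx'}$, so $\delta(ab)\le2$. If $\delta(ab)=2$, then $B_{ab}$ contains the pair $xx''$ of value 3, which is impossible. Hence $\delta(ab)=1$.

Next, $Z'$ has more than $\gamma$ pairs, so one of them, say $zz'$, has $\delta(zz')=2$. Put $C=B_{zz'}$. This set has diameter 2 and contains $a_1$ and $a_2$. A point joined in $R'$ to two points $x,y$ of $C$ lies in $B_{xy}\subseteq C$. It follows that $Z\subseteq C$ and that $S=C\cap V$ is saturated.

If $v\in S\setminus S_0$, all $N-2$ pairs between $v$ and $Z'$ are disagreements. If $v\in S_0\setminus S$, let $Y=\{x\in Z':\delta(vx)=2\}$. No pair $xy$ of $Y$ has $\delta(xy)=2$, since that would give $v\in B_{xy}\subseteq C$. Thus $\binom{|Y|}2<N^2/16$, and $|Y|<N/\sqrt8+1$. As $N\ge100$, we obtain $|Z'\setminus Y|\ge N/2$.

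In both cases, at least $N/2$ disagreements join $v$ to $Z'$. This proves (B). □

Part (ii) also holds for the norm $\Delta_p^{1/p}$, because a fixed power of the ratio is absorbed by decreasing $\varepsilon$. Part (i) and Section 2.3 give:

**Corollary 1.** *For fixed $k\ge3$ and $p\ge0$, the conclusion of Theorem 3 holds for $[k\text{-}U]_p$, even on graphical data.*

## 5. Related Problems

### 5.1 One-sided Fits and Bounded Scales

**Corollary 2.** *Theorem 1 remains true when both the output and the optimum are required to satisfy $\delta\ge d$. In particular, diamond-free edge deletion has a constant-factor approximation.*

*Proof:* Strengthen the conclusion of (P2) to $c(P)\ge1$. Lemma 3 still holds for $\delta^*\ge d$, since $c(P)=0$ would imply $\operatorname{cl}(P)\subseteq H_t^*\subseteq G_t$. The last step of Lemma 6 now gives $\operatorname{cl}(K_t)\subseteq G_t$. Hence the output satisfies $\delta\ge d$. □

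The large gap between the values in Theorem 3(ii) is necessary.

**Corollary 3.** *If $d$ has values in $\{1,\dots,M\}$, with $M\ge2$, then $[2\text{-}U]_p$ can be approximated within $18270\,(M-1)^p$.*

*Proof:* The output of Theorem 1 satisfies $\Delta_p\le(M-1)^p\Delta_0$, and every solution satisfies $\Delta_0\le\Delta_p$. □

The ratio in Theorem 1 cannot be brought arbitrarily close to 1 unless P = NP. The reduction below is a variant of the universal-vertex construction of Sandeep and Sivadasan (2015).

**Proposition 1.** *The 2-Zahn problem and diamond-free edge deletion are APX-complete.*

*Proof:* Only hardness remains to be shown. Vertex cover is APX-hard on cubic graphs (Alimonti and Kann 2000). Subdividing each edge twice raises the optimum by the number of edges, which is at most three times the optimum. So vertex cover is APX-hard on triangle-free graphs.

Given such a graph $G$, attach a leaf $v'$ to each vertex $v$. Then add a point $\omega$ adjacent to all other points. If we delete the edges from $\omega$ to a vertex cover of $G$, only the triangles $\omega vv'$ can remain. These share no edges, so the result is diamond-free.

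Conversely, for each edge $uv$ of $G$, the set $\{\omega,u,u',v\}$ induces a diamond and must contain an edited pair. Choose an end other than $\omega$ from each edited pair, and replace each chosen leaf $v'$ by $v$. This gives a vertex cover no larger than the set of edits. □

### 5.2 Multiway Dissimilarities

The proof of Theorem 1 uses the fact that a pair, which carries one datum, lies in at most one cluster of each level. For larger overlaps this property is recovered if the data are given on larger subsets.

Fix $k\ge2$. A *$k$-way dissimilarity* assigns a positive integer to each $k$-subset of $X$. For $H\subseteq\binom Xk$, a clique is a set whose $k$-subsets all belong to $H$. Call $H$ *closed* if the union of any two cliques with at least $k$ common points is a clique. This means that distinct maximal cliques share fewer than $k$ points.

Equivalently, for each $e\in H$, the points $w$ such that $e\cup\{w\}$ is a clique themselves form a clique. Hence every $P\subseteq\binom Xk$ has a smallest closed superset $\operatorname{cl}(P)$, computable in polynomial time.

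A $k$-way dissimilarity is *closed* if all its threshold hypergraphs are closed. For example, the diameters of the $k$-subsets under a $k$-ultrametric form a closed $k$-way dissimilarity.

**Theorem 4.** *For each fixed $k\ge2$, a closed $k$-way dissimilarity can be fitted to a $k$-way dissimilarity in polynomial time, with ratio $O(k^8\log k)$ for the number of disagreements.*

*Proof:* Follow Section 3 with $k$-subsets in place of pairs. Let $B_t^F(e)$ consist of the points of $e$ and of all $w\notin e$ such that every $k$-subset of $e\cup\{w\}$ containing $w$ lies in $G_t\setminus F$. Put $\kappa=2(k^2+1)$ and $b=(k^2-1)\kappa$, and replace the constants as follows.

| Section 3 | $\frac12$ in (P1) | $10$ | $30$ | $\frac1{120}$ | $\frac18$ | $\frac1{40}$ | $15$ |
|---|---|---|---|---|---|---|---|
| General $k$ | $\frac1k$ | $\kappa$ | $b$ | $\frac1{2kb}$ | $\frac1{4k}$ | $\frac1{20k}$ | $\lceil k^2\ln(20k)\rceil$ |

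Inequality (3) now requires $k$ common points. Three arguments change.

*Lemma 2.* Call $e$ exposed if it lies in a maximal clique $Q$ for which more than $\sigma|Q|$ points $w\in Q\setminus e$ satisfy $U\cup\{w\}\in D$ for some $(k-1)$-subset $U$ of $e$. For a fixed $(k-1)$-set $U$, the sets $Q\setminus U$ with $Q\supseteq U$ are pairwise disjoint or nested. Define heavy sets with $\sigma/k$ in place of $\sigma/2$. Each member of $D$ contains $k$ sets $U$, so at most $k^2|D|/\sigma$ sets are exposed. Integration gives (P4) with the new constants.

*Lemma 5.* The mass of $B(e)\cap B(f)$ under $\mu_{t,e}$ exceeds
$$1-\frac1{4k}-\frac1{2k}-\frac1{4k}=\frac{k-1}{k}.$$
The intersection therefore contains a $k$-set $A$. Gluing the cliques $e\cup\{w\}$, for $w\in A$, along $e$ gives $\rho(e\cup A)\le1+k^2$. The same holds for $f$, so $\rho(e\cup f)\le\kappa$.

*Lemma 6.* A $k$-subset of $V_i$ is covered by members $e_1,\dots,e_k$ of class $i$, and their union serves as its witness. Gluing the sets $e_1\cup e_j$ along $e_1$ shows that a witness has $\rho\le(k-1)\kappa$. Step (i) holds because $2(k-1)\kappa\le b$. In step (ii), replace the triangle by a $(k+1)$-clique of $H$. Its $k+1$ witnesses need at most $(k+1)(k-1)\kappa=b$ sets in total, so its $k$-subsets all have the same class. Consequently, if $e\in H$ has class $i$ and $e\cup\{w\}$ is a clique, then $w\in V_i$. Thus $H$ is closed.

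The remaining steps are unchanged. The bound (2) becomes
$$\bigl(2kb+5k\lceil k^2\ln(20k)\rceil(2kb+1)\bigr)\,q=O(k^8\log k)\,q.\qquad\square$$

### 5.3 Some Open Questions

We have not tried to optimize the constant of Theorem 1. A combinatorial algorithm with a small ratio would be valuable, even for 2-Zahn. The constant is also far from the lower bound of Proposition 1.

The proof of Theorem 3(iii) uses the convention that 1 is the least admissible value. We have not settled the corresponding problem for real-valued quasi-ultrametrics.

Finally, our method depends on a closure operator, which pseudo-hierarchies lack. It does not decide whether a strongly Robinson dissimilarity can be fitted with a constant ratio for the number of disagreements.
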